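# One Neuron Can Single Out Any Expression Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed neural network may evaluate each sum along any of a vast number of expression trees, and floating-point results depend on the tree. Known backdoors exploit this with detector neurons that react to large families of trees. We ask how selective a detector can be. *We show that for every expression tree on n summands there is a single sum on which that tree returns a value that no other tree returns.* A precision of 32⌈log₂ n⌉ + 33 bits suffices, and the whole floating-point word has O(log n) bits. Both are optimal up to a constant factor. Consequently, a backdoor can fire under one prescribed tree and stay silent under all the others and in real arithmetic. For standard formats, we show that 12⌈log₂ n⌉ sums single out any tree, for n up to 2²² in binary32 and 2⁵¹ in binary64. These sums also certify the summation order of a black-box implementation, a task for which the probes of the FPRev tool require linearly many calls.

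## 1 Introduction

Verification of a deployed network has to account for the way its sums are ordered and parenthesized. Szász, Bánhelyi and Jelasity [1] give verifiers that cover all such expression trees. Their motivation is a family of backdoors [2] built from *detector neurons*: sums of constants whose computed value depends on the tree and switches the network between two behaviors.

The hardest of these detectors, Order3, is $1+\dots+1+\omega-\omega$, where $\omega+1$ rounds to $\omega$. It returns zero only for rather special trees. Still, with $h$ ones there are at least $h!$ such trees, and the attacker does not choose their shape. This suggests a question. **Given an arbitrary tree, is there a neuron that tells it apart from all other trees at once?**

There is reason to expect a negative answer. There are $(2n-3)!!=2^{\Theta(n\log n)}$ trees, while a word of $O(\log n)$ bits has only polynomially many values. Almost all trees must therefore share their result with a huge number of others. Moreover, the effect of a wrong addition can be erased or compensated by later roundings. Nevertheless, the answer is positive.

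Our contributions are as follows.

- For every tree we construct one sum that singles it out, using logarithmic precision and word length (Proposition 1).
- We prove matching lower bounds. The bound on precision holds even with unbounded exponents (Proposition 2).
- In binary32 and binary64, we single out any tree with $12\lceil\log_2 n\rceil$ sums whenever $n\mu\le 1/2$, where $\mu$ is the machine epsilon (Proposition 3).

## 2 Related Work

Zombori et al. [3] used rounding errors to hide a backdoor from a verifier, and Szász et al. [2] introduced detectors of summation order. Möller et al. [4] and Loose et al. [5] construct platform-triggered backdoors empirically. These works separate a few environments or broad classes of trees. Park et al. [6] study the expressive power of networks under arbitrary reduction orders.

The closest technical work is FPRev by Xie et al. [7]. It reconstructs an unknown tree from probes in which two entries are $\pm M$, for a large $M$, and all others are 1. Our tests in Section 5 build on this masking idea. Even when the tree is given and only needs to be certified, at least $(n-2)/2$ probes of that form are necessary (Section 4.4). Hawkeye [8] recovers the accumulation structure of tensor cores by testing subsets of the products. Monroe and Job [9] enumerate inequivalent summations as expressions, whereas we need one tree to differ from all the others on the same input.

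An analogous question has been studied in phylogenetics, where four partitions of the leaves suffice to define a tree [10]. We also use two standard ideas: double rounding through a tie [11] and decomposition into heavy paths [12]. We know of no earlier construction that singles out an arbitrary expression tree with a sublinear number of sums.

## 3 Background: Floating-Point, Expression Trees, Keys

**Floating-point.** Let $\mathbb F_p$ consist of the numbers $a2^e$ with $a,e\in\mathbb Z$ and $|a|<2^p$, and let $\mu=2^{1-p}$. The map $\mathrm{fl}$ rounds to nearest with ties to even. It is monotone and maps integers to integers. We leave the exponent unbounded and state the range that each construction uses. For a power of two $\gamma$, the map $\mathrm{rd}_\gamma$ rounds to the nearest multiple of $\gamma$, with ties to the even multiple.

**Expression trees.** A tree $T$ is a rooted binary tree with leaf set $[n]=\{1,\dots,n\}$ and unordered children. We identify a node with the set of its leaves, called a *cluster*. For $x\in\mathbb F_p^n$, leaf $i$ has value $x_i$, and an internal node has value $\mathrm{fl}(a+b)$, where $a,b$ are the values of its children. The value of the root is $T(x)$. This is the output of a linear neuron with weights $x$ and all inputs equal to 1.

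**Keys.** A list of vectors is a *key* for $T$ if, for every tree $T'\ne T$, some vector $x$ in the list has $T'(x)\ne T(x)$. A *single key* is a key consisting of one vector.

## 4 Singling Out a Tree with One Neuron

**Assumptions.** All additions use the same precision $p$. We take $n\ge3$, since otherwise there is only one tree, and write $\nu=\lceil\log_2 n\rceil$. Proofs are in the appendices.

We first divide numbers into digits on which rounding acts predictably. We then force the order of additions along one short path, and finally cover the tree with such paths.

### 4.1 Rounding Digit by Digit

Let $p\ge32\nu+33$ and put $E_s=2^{\lfloor s(p-1)/8\rfloor}$ for $s\ge0$. Then

$$E_{s+1}/E_s\ge16n^4,\qquad E_{s+8}=2^{p-1}E_s.$$

Consider finite sums $y=\sum_s a_sE_s$ with integers $|a_s|\le3n^4$. We call $a_s$ the *digit in slot $s$*. The *leading slot* is the highest slot with a nonzero digit.

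**Lemma 1.** *The digits are determined by $y$. If $y=0$ or the leading slot $s$ is below 8, then $\mathrm{fl}(y)=y$. Otherwise $|y|/E_s$ differs from $|a_s|$ by less than $1/4$, and rounding acts as follows.*

1. *It keeps the digits above slot $s-8$ and sets those below slot $s-8$ to zero.*
2. *It changes $a_{s-8}$ by an integer of magnitude at most $|a_s|/2$, and does not change it if it is zero.*
3. *If the digits below slot $s-8$ were already zero, the new digit is $\mathrm{rd}_\gamma(a_{s-8})$, where $\gamma$ is the largest power of two not exceeding $|y|/E_s$.*

Thus the leading digit selects the grid on which the digit eight slots lower is rounded.

### 4.2 Forcing the Order Along One Path

Let $m\ge2$ and $k=m-1$. Define *tokens* $t_j$ and *payloads* $r_j$ by

$$t_j=4^j+1\ \ (0\le j<k),\qquad t_k=4^k-1,\qquad t_m=-(t_0+\dots+t_k),$$

$$r_j=\frac{4^{k+1}+2\cdot4^j}{3}\ \ (0\le j\le k).$$

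The number $r_j$ is a multiple of $2\cdot4^j$, and $r_{j-1}=r_j-4^j/2$. Hence $\mathrm{rd}_{4^j}(r_{j-1})=r_j$. Each rounding creates the tie needed by the next, ending at $r_k=2\cdot 4^k$.

Think of an accumulator that starts with token $t_0=2$ and payload $r_0$, and then collects the other tokens. For $J\subseteq[m]$, put $\tau(J)=t_0+\sum_{j\in J}t_j$. For $J\ne\emptyset,[m]$, let $\gamma(J)$ be the largest power of two not exceeding $|\tau(J)|$, and let $f_J=\mathrm{rd}_{\gamma(J)}$. Let $f_\emptyset$ and $f_{[m]}$ be the identity.

**Lemma 2.** *For $J\ne\emptyset,[m]$, the integer $|\tau(J)|$ is positive, less than $2\cdot4^k$, and not a power of two. For any $J_1\subseteq\dots\subseteq J_q\subseteq[m]$,*

$$f_{J_q}\circ\dots\circ f_{J_1}(r_0)\le r_k,$$

*with equality if and only if all of $[1],[2],\dots,[k]$ occur among the $J_i$.*

**Example.** Take binary64, $\Omega=2^{52}$ and $k=2$. Placing the tokens at scale $\Omega$ gives

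$$(2\Omega+22)+5\Omega+15\Omega-22\Omega,$$

where the parenthesis is a single summand. From left to right, the payload goes $22\to24\to32$ and the result is 32. Of the other fourteen trees, four return 24, three return 22, and seven return 16.

### 4.3 Putting It Together

**Paths.** Let $U$ be a cluster of $T$, initially $[n]$. If $U$ is not a leaf, step to a child with at least half of its leaves. After that, always step to a child with at most half of the current leaves, until a leaf $z$ is reached. Write this path as

$$\{z\}=P_0\subset P_1\subset\dots\subset P_m=U,\qquad S_j=P_j\setminus P_{j-1}.$$

If $U$ is a leaf, then $m=0$. We call $z$ the *head* of $U$ and write $U=U(z)$. For $m\ge1$ the choice of steps gives $2^{m-1}\le|U(z)|$.

Repeat this in $S_1,\dots,S_m$, and call their heads $z_1,\dots,z_m$ the *successors* of $z$. Every leaf becomes a head exactly once. The head $z^*$ of $[n]$ has *level* 0, and the successors of a leaf of level $d$ have level $d+1$.

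List the leaves of $U(z)$ recursively: first $z$, then those of $S_1$, then those of $S_2$, and so on. Let $\mathrm{pos}(z)\in[n]$ be the position of $z$ in the complete list, and put $w(z)=n^2+\mathrm{pos}(z)$.

**Weights.** If $z$ has $m\ge2$ successors, take the numbers of Section 4.2 for this $m$ and put $r(z)=r_0$, $R(z)=r_k$ and $t(z_j)=t_j$. If $m\le1$, set these quantities to zero. Also put $t(z^*)=0$. For $z$ of level $d$, define

$$v(z)=R(z)E_{5d}+E_{5d+1}+w(z)E_{5d+2}+t(z)E_{5d+3},$$

$$x_z=v(z)-\sum_{j=1}^m v(z_j)-\big(R(z)-r(z)\big)E_{5d}. \tag{1}$$

The intended value of $U(z)$ is $v(z)$, so the intended output is $c=v(z^*)$. The digits of $x_z$ are:

| slot − 5d | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| digit | $r(z)$ | 1 | $w(z)$ | $t(z)$ | 0 | $-\sum R(z_j)$ | $-m$ | $-\sum w(z_j)$ | 2 if $m\ge2$, else 0 |

Slots congruent to $0,1,2,3,4$ modulo 5 are called *payload*, *canary*, *check*, *token* and *empty* slots, respectively.

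**Lemma 3.** *Every $x_z$ belongs to $\mathbb F_p$. In every tree, adding digit by digit and rounding as in Lemma 1 never produces a digit of magnitude above $3n^4$, and all empty slots remain zero.*

Now evaluate $x$ on an arbitrary tree $T'$. Let $\lambda(A)$ be the least level of a leaf of $A$. Call an internal node $A$ *tame* if its sum before rounding has no nonzero digit above slot $5\lambda(A)+8$. All digits of that sum below slot $5\lambda(A)$ are zero. So rounding at a tame node can change only the payload digit in slot $5\lambda(A)$.

Among tame nodes, the payload forces the successors to arrive in order. The check digits force each successor to arrive together with exactly its own cluster.

**Lemma 4.** *Let $z$ have level $d$. Suppose that $U(z)$ is a cluster of $T'$ and that all internal nodes of $T'$ contained in it are tame. Then the digit in slot $5d$ of its value is at most $R(z)$. Equality holds if and only if the nodes of $T'$ from $z$ up to $U(z)$ are exactly $P_0,\dots,P_m$.*

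A node that is not tame destroys a canary. This loss cannot be repaired: raising a canary digit by rounding would require a leading digit in an empty slot.

**Lemma 5.** *If $T'(x)=c$, then every internal node of $T'$ is tame.*

Together these lemmas give the main result.

**Proposition 1.** *Let $p\ge32\lceil\log_2n\rceil+33$. For every tree $T$ on $n$ leaves, the integer vector (1) is a single key for $T$. Moreover, $T(x)>\max(0,\sum_i x_i)$, and all values in all trees have magnitude below $2^{np}$.*

At the smallest admissible $p$, a word of $33\log_2n+O(\log\log n)$ bits therefore suffices, with no overflow or underflow in any tree.

**Corollary 1.** *At this precision, for every $T$ there is a network of four ReLU neurons that outputs 1 if its first neuron is evaluated by $T$. It outputs 0 under every other tree and in real arithmetic.*

Indeed, let $y$ be the ReLU of the sum, put $y_\pm=\mathrm{ReLU}(\pm(y-c))$, and output $\mathrm{ReLU}(1-y_+-y_-)$. All values are integers. The last three neurons have at most two nonzero summands each, so their trees are irrelevant.

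The output can serve as the switch of a backdoor, as in [2]. Thus no proper subset of the trees is representative of all of them, and a verifier must cover every tree, as those of [1] do. A test with a uniformly random tree triggers this backdoor with probability exactly $1/(2n-3)!!$.

### 4.4 Lower Bounds

**Proposition 2.**

1. *If a tree has a key of $q$ vectors in a format with $b$-bit words, then $qb\ge\log_2n-1$.*
2. *If the perfectly balanced tree on $n=2^h\ge8$ leaves has a single key in $\mathbb F_p$, then $n\le2^{p+4}(p+3)h$. In particular, $p\ge\log_2n-2\log_2\log_2n-O(1)$.*

Hence the least precision and the least word length at which every tree has a single key are both $\Theta(\log n)$.

The proof of the first part shows that no three leaves can have the same entries throughout a key. Probes that are all ones except for two entries therefore cannot form a key unless there are at least $(n-2)/2$ of them.

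## 5 Keys in Standard Formats

The constants of Proposition 1 are too large for binary32 and binary64. There we can use several neurons that share a tree.

**Proposition 3.** *If $n\le2^{p-2}$, then every tree on $n$ leaves has a key of at most $12\lceil\log_2n\rceil$ integer vectors in $\mathbb F_p^n$. All values in all trees have magnitude below $2^{3p}$.*

This range fits in both formats. For example, any tree on $2^{22}$ summands has a binary32 key of at most 264 vectors, whereas masked all-ones probes need over two million. A defender can use the key to confirm that an implementation with a fixed binary tree uses the claimed one. Interval propagation along that tree is then sound [2].

The construction cuts the tree along clusters that have already been certified, and tests many of the resulting pieces in one sum. Every failed test lowers the output, so failures cannot cancel. The details are in Appendix B.

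## 6 Conclusions and Limitations

A detector neuron can be perfectly selective for any prescribed tree, and logarithmically many bits are necessary and sufficient for this. In standard formats, logarithmically many neurons suffice.

Our upper and lower bounds on precision differ by a factor of about 32. We do not know whether a constant number of vectors suffices under the hypotheses of Proposition 3. Keys with several vectors require the same tree for each vector. All results assume binary additions at one precision with ties to even, so they do not cover mixed precision or fused multi-term accumulators. The work is theoretical and includes no experiments.

## A Proofs

**Proof of Lemma 1.** For every $s$,

$$\Big|\sum_{i<s}a_iE_i\Big|\le\frac{3n^4}{16n^4-1}E_s<\frac{E_s}{4}. \tag{2}$$

Applying (2) at the highest slot where two representations differ proves uniqueness. If the leading slot is below 8, then $y$ is an integer with $|y|<E_8<2^p$, so it is representable.

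Otherwise (2) gives the estimate on $|y|/E_s$, and $1/2\le\gamma\le|a_s|$. The spacing of $\mathbb F_p$ at $y$ is $\gamma E_s/2^{p-1}=\gamma E_{s-8}$. The slots above $s-8$ contribute an even multiple of this spacing, so rounding preserves them. The rest becomes $\mathrm{rd}_\gamma(a_{s-8}+\varepsilon)E_{s-8}$, where $|\varepsilon|<1/4$ accounts for the lower slots.

If $\gamma\le1$, the new digit is $a_{s-8}$. If $\gamma\ge2$, it is an integer at distance less than $\gamma/2+1/4$ from $a_{s-8}$, hence at distance at most $\gamma/2$. It is zero when $a_{s-8}=0$. Part 3 is the case $\varepsilon=0$. □

**Proof of Lemma 2.** Let $J\ne\emptyset,[m]$. Then $|\tau(J)|=\sum_{j\in I}t_j$, where $I=J\cup\{0\}$ if $m\notin J$, and $I=[k]\setminus J$ if $m\in J$. Put $i=\max I\ge1$. We have

$$|\tau(J)|\le\frac{4^{i+1}-1}{3}+i+1<2\cdot4^i.$$

Also $|\tau(J)|>4^i$, unless $I=\{k\}$. The exception is the set $J^*=[m]\setminus\{k\}$, for which $|\tau(J^*)|=4^k-1$. This proves the first claim. It also gives $\gamma(J^*)=4^k/2$, and $\gamma(J)=4^i$ for the other sets.

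Consider the roundings before any occurrence of $J^*$. Call a value *spoiled* if, for some $1\le i\le k$, it is a multiple of $4^i$ smaller than $r_i$. Such a value is at most $r_i-4^i<r_{i-1}\le r_{k-1}$. Any value below $r_{l-1}=r_l-4^l/2$ becomes spoiled under $\mathrm{rd}_{4^l}$. There are two consequences.

- A value spoiled with index $i$ stays spoiled. It is fixed by $\mathrm{rd}_{4^l}$ for $l\le i$, and it lies below $r_{l-1}$ for $l>i$.
- Under $\mathrm{rd}_{4^l}$, the value $r_j$ is fixed if $l\le j$, becomes $r_{j+1}$ if $l=j+1$, and is spoiled if $l>j+1$.

So the value is either at most $r_{k-1}$ or equal to $r_k$. The latter requires roundings on the grids $4,4^2,\dots,4^k$ in this order.

Only $J^*$ and $[m]$ can follow $J^*$. The map $f_{J^*}$ is monotone and fixes $r_{k-1}$ and $r_k$. This proves the inequality, and shows that equality requires $r_k$ to be reached before $J^*$.

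In that case the sequence contains nonempty proper sets $K_1\subsetneq\dots\subsetneq K_k$ with $\gamma(K_j)=4^j$. Necessarily $|K_j|=j$, so $K_k$ omits a single element $i$. If $i\le k$, then $|\tau(K_k)|=t_i<4^k$, a contradiction. Thus $i=m$. Now $\gamma(K_j)=4^j$ means $\max K_j=j$, so $K_j=[j]$.

Conversely, if $[1],\dots,[k]$ all occur, then every set in the sequence is empty or of the form $[j]$. The value then passes through $r_0,r_1,\dots,r_k$. □

**Proof of Lemma 3.** If $z$ has level $d$, then $x_z$ is a multiple of $2E_{5d}$, because $r(z)$ is even. Its digits have magnitude at most $3n^4$, as the table below shows. By (2), $|x_z|<4E_{5d+8}=2^p\cdot2E_{5d}$. Hence $x_z\in\mathbb F_p$.

The sets $U(z)$ of one level are disjoint, and $4^k\le|U(z)|^2$. So the numbers $4^k$ of one level sum to at most $n^2$. On each path with $m\ge2$, we have $r(z)+R(z)\le4\cdot4^k$ and $\sum_{j=0}^m|t_j|=2\tau([k])<4\cdot4^k$. Also $2\sum_z w(z)\le2n(n^2+n)\le3n^3$. These facts give the second column below, which bounds the sum over all leaves of the absolute digits in any one slot.

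| slot type | total over leaves | type eight slots higher | digit bound |
|---|---|---|---|
| empty | 0 | payload | 0 |
| canary | $2n$ | empty | $2n$ |
| token | $4n^2$ | canary | $5n^2$ |
| payload | $4n^2$ | token | $4n^3$ |
| check | $3n^3$ | payload | $3n^4$ |

We prove the last column by induction over the exact additions and roundings, in order of evaluation. Empty slots stay zero because rounding never changes a zero digit. In any other slot, Lemma 1 shows that one rounding increases the absolute digit by at most half the bound for the slot eight higher. There are fewer than $n$ roundings. The absolute digit is therefore at most the second column plus $n/2$ times that bound. For $n\ge3$ this is at most the last column in each of these rows. □

**Proof of Lemma 4.** The case $m=0$ is trivial, so let $m\ge1$. For a node $A$ on the path of $T'$ from $z$ to $U(z)$, let $J(A)=\{j:z_j\in A\}$. These sets are nested. By tameness, every digit outside the payload slots is the exact sum of the corresponding digits of the leaves.

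*The payload.* Within $U(z)$, only $z$ can have a nonzero digit in slot $5d$. If $m=1$, that digit stays at $0=R(z)$. If $m\ge2$, it starts at $r_0$, and the digit in slot $5d+8$ at $A$ is $\tau(J(A))$. We claim that rounding at $A$ applies $f_{J(A)}$ to slot $5d$.

- If $J(A)\ne\emptyset,[m]$, then $5d+8$ is the leading slot. Since $|\tau(J(A))|$ is an integer and not a power of two, Lemma 1 applies with $\gamma=\gamma(J(A))$.
- If $J(A)=\emptyset$, then $\gamma\le2$, and the even digit $r_0$ is unchanged.
- If $J(A)=[m]$, then $\tau=0$, so any leading slot is below $5d+8$. Slot $5d$ is unchanged.

Lemma 2 now gives the bound $R(z)$, with equality if the path is $P_0,\dots,P_m$. Conversely, equality implies that the sets $J(A)$ are exactly $[0]=\emptyset,[1],\dots,[m]$, possibly repeated. For $m=1$ this holds automatically. It remains to show that an internal node $A$ on the path with $J(A)=[j]$ equals $P_j$.

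*The checks.* The sets $A$ and $P_j$ have the same leaves of levels $d$ and $d+1$. Suppose they have the same leaves of some level $l\ge d+1$. Let $X$ and $Y$ be their respective sets of leaves of level $l+1$. Then $Y$ is the set of successors of their common leaves of level $l$. Hence the digit at $A$ in slot $5l+7$ is

$$\sum_{y\in X}w(y)-\sum_{y\in Y}w(y).$$

It vanishes by tameness, since $5l+7>5d+8$.

Any sum of distinct positions lies in $[0,n^2)$. So $X$ and $Y$ have the same cardinality and the same sum of positions. But $Y$ is an initial segment of the leaves of level $l+1$ in $U(z)$. Among sets of such leaves with its cardinality, it is the unique one with the least sum of positions. Thus $X=Y$, and induction on $l$ gives $A=P_j$. □

**Proof of Lemma 5.** Suppose some node is not tame, and let $d$ be the least value of $\lambda$ among such nodes. We follow slot $5d+1$. Leaves of level $d$ have digit 1 there, and the only other leaves with a nonzero digit there have level $d-1$.

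- At a node with $\lambda>d$, the digit is zero.
- A node with $\lambda<d$ is tame, so its rounding preserves the digit.
- At a node with $\lambda=d$, rounding preserves the digit if the node is tame. Otherwise the leading slot is at least $5d+10$, because slot $5d+9$ is empty. By Lemma 1 the digit is then set to zero. By induction, the digit is nonnegative at all these nodes.

Thus no rounding increases this digit. Take a minimal non-tame node with $\lambda=d$. Before rounding, its digit counts its leaves of level $d$, so it is positive. After rounding it is zero.

The digit of $T'(x)$ in slot $5d+1$ is therefore strictly less than the sum of the digits of the leaves. By (1), that sum is the digit of $c$. Uniqueness of digits gives $T'(x)\ne c$. □

**Proof of Proposition 1.** We first show, by induction on $|U(z)|$, that in $T$ all internal nodes within $U(z)$ are tame and $U(z)$ has value $v(z)$. Let $z$ have level $d$. The operands $x_z,v(z_1),\dots,v(z_m)$ have no digits above slot $5d+8$, so $P_1,\dots,P_m$ are tame. Their roundings change only slot $5d$, which goes from $r(z)$ to $R(z)$ by Lemma 4. Equation (1) gives the value $v(z)$. In particular, $T(x)=c>0$.

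Now let $T'(x)=c$. By Lemma 5, all internal nodes of $T'$ are tame. We show by induction on $d$ that $T'$ contains the clusters $P_j$ and $S_j$ of every head of level $d$.

Assume this for all smaller levels. Then $U(z)$ is a cluster of $T'$ for each $z$ of level $d$. Every internal node not contained in one of these clusters has $\lambda<d$, so its rounding preserves slot $5d$. Let $\rho(z)$ be the digit in slot $5d$ of the value of $U(z)$ in $T'$. Comparing with the evaluation of $T$, the digits of $T'(x)$ and $c$ in that slot differ by

$$\sum_{z\text{ of level }d}\big(\rho(z)-R(z)\big).$$

This sum is zero, and each term is nonpositive by Lemma 4. So every term is zero. By Lemma 4 again, the path from $z$ to $U(z)$ is $P_0,\dots,P_m$, and hence the $S_j$ are clusters as well. This completes the induction, and $T'=T$.

Summing (1) gives $\sum_zx_z=c-\sum_z(R(z)-r(z))E_{5d(z)}$, where $d(z)$ is the level of $z$. This is less than $c$, since $n\ge3$ implies that $z^*$ has at least two successors. Finally, all levels are below $n$, so by (2) all values have magnitude below $E_{5n+4}\le2^{np}$. □

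**Proof of Proposition 2.** Suppose three disjoint clusters have the same value as one another on each vector of a key. Two of them, $A$ and $B$, are not siblings. Then one of their parents, say the parent $P$ of $A$, is disjoint from the other cluster. Exchanging the subtrees $A$ and $B$ preserves all outputs. It creates the cluster $(P\setminus A)\cup B$, which overlaps $P$ without either containing the other. So the tree has changed, a contradiction. Applied to leaves, this gives $n\le2\cdot2^{qb}$, which is part 1.

For part 2, we make three observations about a single key.

(a) No cluster other than the root has value zero. Otherwise it could be detached and attached elsewhere without changing the output.

(b) If internal siblings $A,B$ have values $a,b$, then $|a|\ge2^{-p-2}|b|$. Suppose not. Some child $B_1$ of $B$ has a value $b_1$ with $|b_1|\ge|b|/2$. The gaps next to a nonzero $y\in\mathbb F_p$ are at least $2^{-p}|y|$, so $\mathrm{fl}(a+b)=b$ and $\mathrm{fl}(a+b_1)=b_1$. Adding $A$ to $B_1$ instead of $B$ gives a different tree with the same output.

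(c) If $a,b\in\mathbb F_p$, $|a|\le|b|$ and $a+b\ne0$, then $2^{-p-1}|b|\le|\mathrm{fl}(a+b)|\le2|b|$. The upper bound is clear, as is the lower bound when $|a|\le|b|/2$. Otherwise both numbers are multiples of the unit in the last place of $a$, which exceeds $2^{-p}|a|>2^{-p-1}|b|$.

Fix a child of the root. Within it, the magnitudes of the values of adjacent internal nodes differ by a factor of at most $2^{p+3}$. Its $n/4$ two-leaf clusters are $h-2$ steps below it, so their values have at most $2(p+3)h$ different exponents. Each exponent allows $2^p$ signed values, and each value occurs at most twice. Hence $n/4\le2^{p+2}(p+3)h$. □

## B The Construction for Standard Formats

Here we prove Proposition 3. Put $Q=2^\nu$ and $M=3Q\cdot2^{p-1}$. Then $n\le Q$, $4Q\le2^p$ and $p\ge4$. Integers of magnitude at most $4Q$ are representable. Within distance $4Q$ of $\pm M$, the map $\mathrm{fl}$ equals $\mathrm{rd}_{2Q}$, and $M$ is an even multiple of $2Q$.

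### B.1 Testing One Segment

At each internal node of $T$, fix a *heavy* child with at least half of the leaves. A *segment* is a pair $(U,V)$ of clusters in which the *bottom* $V\subsetneq U$ is reached from the *top* $U$ through heavy children. Its size is $|U\setminus V|$. In this appendix we write its path as $V=P_0\subset\dots\subset P_\ell=U$, with $S_j=P_j\setminus P_{j-1}$.

There are two tests. Each has a target cluster $W$, two special leaves $a,b$, and a nominal input $y^*$.

- **Test A.** Here $W=S_j$ is not a leaf, and $a,b$ lie in different children of $W$. Set $x_a=M$, $x_b=-M$ and $y^*=1$.
- **Test B.** Here $W=P_j$ with $j\ge2$, $a\in S_1$ and $b\in S_j$. Set $x_a=M-2Q$, $x_b=-M$ and $y^*=Q$.

The other leaves of $U\setminus V$ get $-1$ if they lie in $W$, and $+1$ otherwise. The nominal output $o^*$ is the number of these $+1$ leaves, increased by one in Test A. Thus $0\le o^*\le|U\setminus V|$.

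**Lemma 6.** *Let $U,V$ be clusters of $T'$, and let $V$ have an integer value $y\le y^*$. Then $U$ has value at most $o^*$. Equality implies that $y=y^*$ and that $W$ is a cluster of $T'$. In Test B it also implies that one child of $W$ contains $a$ and $V$, and the other contains $b$. Equality holds if $T'=T$ and $y=y^*$.*

*Proof.* By monotonicity it suffices to treat $y\in\{y^*,y^*-1\}$. Regard $V$ as a leaf, and let $Z$ be the smallest cluster of $T'$ containing $a$ and $b$. Nodes within $U$ that contain neither $a$ nor $b$ are exact. Nodes containing exactly one of them round to multiples of $2Q$, and so absorb any operand of magnitude below $Q$. The additions at $Z$ and above it, up to $U$, have results of magnitude at most $4Q$ and are exact.

In Test A, all other summands in $Z$ are absorbed, so $Z$ has value zero. The value of $U$ is the sum of the summands outside $Z$. This is at most $o^*$, with equality exactly when $y=1$ and $Z=W$.

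In Test B, operands not containing $V$ are absorbed in the same way. If $V\subset Z$, the operand containing $V$ has value $y+\sigma\in(0,2Q)$, where $\sigma$ is a sum of at most $n-3$ entries $\pm1$. After rounding, it contributes either 0 or $2Q$.

The value of $U$ is therefore the sum of the entries $\pm1$ outside $Z$, plus a further term. That term is zero if $V\subset Z$ and the contribution is $2Q$. Otherwise it is $-2Q$ or $y-2Q$, which is negative. This proves the bound.

Equality forces $Z=W$, hence $\sigma\le0$, hence $y=Q$ and $\sigma=0$. The resulting tie rounds upward from the odd multiple $M-2Q$, but not from the even multiple $-M$. So $V$ lies on the side of $a$. In $T$ the cluster $V$ is added directly to $S_1$, and equality holds. □

### B.2 Testing Many Segments in One Sum

Call a family of segments *nested* if, for any two, either their tops are disjoint or the top of one lies in the bottom of the other.

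**Lemma 7.** *Assign at most one test to each segment of a nested family. There are two vectors with the following property. If $T'$ contains all the tops and bottoms and agrees with $T$ on both vectors, then every assigned test attains equality in Lemma 6.*

*Proof.* Color each segment by the parity of the number of bottoms that contain its top. We build one vector for each color. Call a segment *active* if it has this color and has a test, and give it the entries of its test. The sets $U\setminus V$ are disjoint, so these assignments do not conflict.

The bottom $V$ of an active segment contains a leaf outside all active tops within $V$. If $V$ contains no top, any leaf will do. Otherwise a maximal segment $(U',V')$ within $V$ has the other color, and any leaf of $U'\setminus V'$ will do. These leaves are unassigned so far, and they are distinct for distinct active segments.

Give the leaf chosen in $V$ the value $y^*$ minus the nominal outputs of the maximal active segments within $V$. Its magnitude is at most $Q$. Set all remaining leaves to zero.

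The value of an active bottom, or of the root, is now computed from the outputs of the maximal active segments within it and at most one nonzero leaf. The nominal values of these summands have absolute sum at most $2Q$. They are therefore added exactly in any order, even if one of them is lowered by 1. By monotonicity, if all summands are at most nominal and one is below nominal, the result is below nominal.

Induction upward with Lemma 6 shows that every active input and output is at most nominal, and that any deficit reaches the root. In $T$ there is no deficit. So agreement with $T$ excludes all deficits. □

### B.3 Putting It Together

For a cluster $S$ that is not a leaf, let $\mathrm{seg}(S)$ be the segment from $S$ through heavy children down to a leaf. Start with the family $\{\mathrm{seg}([n])\}$.

We maintain a nested family and the following invariant for every $T'$ that agrees with $T$ on the vectors built so far. All current tops and bottoms are clusters of $T'$. So is every other cluster of $T$, except possibly those that lie in the top but not in the bottom of a current segment.

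One *phase* treats every current segment $(U,V)$ as follows. Let $s$ be its size, and let $j$ be the least index with $|S_1|+\dots+|S_j|\ge s/2$.

| case | tests | replacement segments |
|---|---|---|
| $\ell=1$ | A on $S_1$ | $\mathrm{seg}(S_1)$ |
| $\ell\ge2$, $j\le2$ | A on $S_1$ and $S_2$, B on $P_2$ | $\mathrm{seg}(S_1)$, $\mathrm{seg}(S_2)$, $(U,P_2)$ |
| $j\ge3$ | A on $S_j$, B on $P_{j-1}$ and $P_j$ | $\mathrm{seg}(S_j)$, $(P_{j-1},V)$, $(U,P_j)$ |

Tests and segments on single leaves are omitted, as are segments of size zero. Each segment has at most three tests, so by Lemma 7 a phase takes at most six vectors.

The new family is nested, and the tests certify their targets. In the second case we must also certify $P_1$. The sets $V,S_1,S_2$ are clusters of $T'$ that partition its cluster $P_2$. By Lemma 6, one child of $P_2$ contains $V$ and $a\in S_1$, and the other contains $b\in S_2$. The children are thus $P_1$ and $S_2$. Hence the invariant is preserved.

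Every replacement has size at most $s/2$, except possibly $\mathrm{seg}(S_j)$. In that segment, each cluster hanging off the heavy path has at most $|S_j|/2$ leaves. So all of its own replacements have size at most $|S_j|/2\le s/2$. Two phases therefore halve the largest size.

The initial size is $n-1<2^\nu$, so no segment remains after $2\nu$ phases. The invariant then says that $T'$ contains every cluster of $T$, so $T'=T$. We have used at most $12\nu$ vectors, and they depend only on $T$.

Finally, every entry has magnitude at most $M$. Every value in every tree thus has magnitude at most $(1+2^{-p})^n\,nM<2^{3p}$. This proves Proposition 3. □
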